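\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Expected Supremum Representation of Stopping Problems on the Line: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the value of a discounted optimal stopping problem is the expected supremum of a function of the underlying process up to an independent exponential time. The payoff is assumed to be nonnegative and continuous, and the value finite. For an arbitrary Hunt process on an open interval, with jumps allowed in both directions, we give necessary and sufficient conditions for the existence of a nondecreasing representing function. We identify this function as a derivative of the payoff along first passage times. The proof rests on a fundamental theorem of calculus for the running supremum. For linear diffusions killed at attainable boundaries we also drop monotonicity: whatever the shape of the stopping region, the value is an expected supremum if and only if the payoff satisfies an explicit condition for each endpoint of the state space. The results are illustrated with L\'evy processes under state dependent discounting, capped calls, and optimal entry.
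\end{abstract}

\section{Introduction}

A process passes a level before an exponential time when its supremum up to that time reaches the level. For this reason the value $V$ of a discounted stopping problem with payoff $g$ can often be written as
\begin{align}\label{rep}
V(x)=\E_x\left[\sup\{f(X_t);t\leq T\}\right],
\end{align}
where $T$ is independent of $X$ and exponentially distributed with the discount rate $r>0$ as its parameter. It is then optimal to stop on entering $\{f>0\}$. Alvarez and Matom\"aki \cite[Theorems 3.7 and 3.9]{AM17} gave sufficient conditions for \eqref{rep} to hold with a nondecreasing $f$ when $X$ is a linear diffusion and $g$ is piecewise twice continuously differentiable. On the stopping region their function is $g-\psi g'/\psi'$, where $\psi$ is the increasing fundamental solution. Their derivation needs a continuous running supremum, and so excludes upward jumps. In this study we prove a necessary and sufficient version of their theorem for every Hunt process on an open interval and every nonnegative continuous payoff with a finite value.

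Earlier work is of two kinds. The first establishes existence in general settings under regularity assumptions. It includes the theorems of Bank and El Karoui \cite{BEK}, El Karoui and Meziou \cite{EKM}, and F\"ollmer and Knispel \cite{FK1,FK2}. There $f$ is defined through a whole family of stopping problems and need not be monotone. The second kind looks for a computable $f$. Christensen, Salminen and Ta \cite{CST} proved a verification theorem for Hunt processes and obtained candidates when $g$ is the resolvent of a function; for L\'evy processes see also \cite{Su,MM}. Monotonicity was characterized by Bank and Baumgarten \cite{BB} for diffusions, and by Long and Zhang \cite{LZ} for spectrally negative L\'evy processes with random discounting. The general theorem of \cite{LZ}, which allows upward jumps, takes the existence of $f$ as a hypothesis. Christensen and Irle \cite{CI} found the optimal threshold in discrete time by using ladder variables. In a related continuous time problem with running costs, Christensen and Sohr \cite{CS} assume a maximum representation, and construct it for L\'evy processes when the generator of the ladder height process can be applied to the payoff.

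Our route uses no generator and no factorization. With $\tau_y$ the first entry time of $[y,b)$ and $\xi$ the life time of $X$, we set
\begin{align}\label{fintro}
\hat f(x)=\liminf_{y\downarrow x}\frac{g(x)-\E_x[e^{-r\tau_y}g(X_{\tau_y});\tau_y<\xi]}{1-\E_x[e^{-r\tau_y};\tau_y<\xi]}.
\end{align}
This is a one-sided analogue of Dynkin's characteristic operator \cite{Dy}, and a continuous time form of the ladder approach of \cite{CI}. Theorem \ref{ftc} shows that it inverts averaging over the running supremum, in the same way as differentiation inverts integration. Our main result, Theorem \ref{main}, follows from this. It states that \eqref{rep} holds with a nondecreasing $f$ if and only if $\hat f$ is finite, positive and nondecreasing above some threshold, a limit condition holds at the upper endpoint, and waiting for the threshold is at least as good as stopping below it. The representing function is then $\hat f$ above the threshold and zero below it.

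The authors of \cite{AM17} also ask about problems with several boundaries, having treated two boundaries in \cite{AM15}. For their class of diffusions, Theorem \ref{diff} determines exactly which continuous payoffs admit \eqref{rep} with some $f$, monotone or not. The representing function is a form of the stopping signal of \cite{BB}. What is new is the criterion, which is different at unattainable, exit and killing boundaries. At a killing boundary it involves the payoff on the whole state space.

The study is organized as follows. Section two sets up the problem and states the auxiliary results. Section three contains the representation theorems, section four the illustrations, and section five the conclusions. The lemmas are proved in the appendices.

\section{Problem Formulation}

\subsection{Underlying stochastic dynamics}

Let $X$ be a Hunt process with a Borel transition function on $\I=(a,b)$, where $-\infty\leq a<b\leq\infty$ (see \cite{BG}). Its life time is $\xi$, and its cemetery $\partial$ is the point at infinity of $\I$. Thus $X$ is strong Markov for its augmented filtration $\{\mathcal F_t\}$, right continuous, and quasi-left continuous: if stopping times $\sigma_n$ increase to $\sigma$, then $X_{\sigma_n}\to X_\sigma$ almost surely on $\{\sigma<\infty\}$. Functions on $\I$ vanish at $\partial$.

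Fix $r>0$, let $T$ be an independent exponential time with parameter $r$, and put $\zeta=\xi\wedge T$. For a stopping time $\tau$ of $X$ we write
$$
P_\tau h(x)=\E_x[e^{-r\tau}h(X_\tau);\tau<\xi]=\E_x[h(X_\tau);\tau<\zeta].
$$
We let $\tau_A=\inf\{t\geq0:X_t\in A\}$ and abbreviate $\tau_y=\tau_{[y,b)}$ and $P_y=P_{\tau_y}$. For a Borel function $f:\I\to[0,\infty)$ we set
$$
M=\sup_{0\leq t<\zeta}X_t\in(a,b],\qquad \bar f=\sup_{0\leq t<\zeta}f(X_t),\qquad Uf(x)=\E_x[\bar f].
$$
A running supremum has only countably many jumps, so including the instant $T$ almost surely leaves $\bar f$ unchanged. Hence \eqref{rep} reads $V=Uf$. The strong Markov property gives
\begin{align}\label{super}
P_\tau Uf(x)=\E_x\Big[\sup_{\tau\leq t<\zeta}f(X_t);\tau<\zeta\Big]\leq \E_x[\bar f;\tau<\zeta]\leq Uf(x).
\end{align}

We call a stopping time $\sigma$ a \emph{ladder time} under $\p_x$ if, almost surely on $\{\sigma<\infty\}$, we have $\sigma<\xi$ and $X_\sigma\geq X_t$ for all $t\leq\sigma$. The times $0$ and $\tau_y$ are examples. On $\{\sigma<\zeta\}$ the supremum $M$ is also the supremum of the path after $\sigma$. Consequently, for $A\in\mathcal F_\sigma$,
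\begin{align}\label{ladder}
\E_x[h(M);A,\sigma<\zeta]=\E_x\left[e^{-r\sigma}\E_{X_\sigma}[h(M)];A,\sigma<\infty\right]
\end{align}
whenever $h(M)$ is nonnegative or integrable.

\subsection{The Optimal Stopping Problem and Auxiliary Results}

We consider the problem
\begin{align}\label{prob}
V(x)=\sup_\tau P_\tau g(x).
\end{align}
\emph{Throughout, $g:\I\to[0,\infty)$ is continuous and not identically zero, and $V(x)<\infty$ for all $x\in\I$.} Since $\tau=\infty$ is allowed, a payoff taking negative values can be replaced by its positive part.

The first lemma collects the consequences of quasi-left continuity that we need.

\begin{lemma}\label{cont}
Let $a<x<z<b$. The following hold under $\p_x$.

(A) If $\sigma_n\leq\tau_z$ is a monotone sequence of ladder times with limit $\sigma$, then $P_{\sigma_n}g(x)\to P_\sigma g(x)$. If the sequence increases, then $\sigma$ is a ladder time and $\one_{\{\zeta\leq\sigma_n\}}\to\one_{\{\zeta\leq\sigma\}}$ almost surely.

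(B) For each $y\in\I$ we have $\{\tau_y<\zeta\}=\{M\geq y\}$ almost surely. The functions $P_yg(x)$ and $P_y1(x)=\p_x[M\geq y]$ are left continuous in $y$ and Borel in $x$.

(C) If $f\geq0$ is nondecreasing and $f(b):=f(b-)$, then $Uf(x)=\E_x[f(M)]$.
\end{lemma}
\begin{proof}See Appendix \ref{appA}.\end{proof}

The second lemma is our main tool. It joins local inequalities into a global one, with no uniformity in the length of the local steps.

\begin{lemma}\label{glue}
Let $a<x<z<b$ and $c\in\{-1,0,1\}$, and let $h:[x,z)\to(-\infty,\infty]$ be Borel and bounded from below. For $x\leq v<y\leq z$ put
$$
\Delta(v,y)=\E_v[h(M);M<y]-c\,\big(g(v)-P_yg(v)\big).
$$
If for every $v\in[x,z)$ there is a rational $y\in(v,z)$ with $\Delta(v,y)\geq0$, then $\Delta(x,z)\geq0$.
\end{lemma}
\begin{proof}See Appendix \ref{appB}.\end{proof}

The third is a version of the level crossing principle of \cite{BF,EKM}.

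\begin{lemma}\label{contact}
If $V=Uf$ for a Borel function $f\geq0$, then $V=g$ on $\{f>0\}$.
\end{lemma}
\begin{proof}See Appendix \ref{appC}.\end{proof}

\section{Representation as Expected Supremum}

\subsection{Problem Setting}

Parts (A) and (B) of the following problem were posed for diffusions in \cite[Problem 3.1]{AM17}.

\begin{problem}\label{problem}
(A) When can the value $P_yg(x)$ of a threshold rule be written as $\E_x[f(M);M\geq y]$, and what is $f$?

(B) When is $V=Uf$ for a nondecreasing $f\geq0$?

(C) When is $V=Uf$ for some Borel $f\geq0$?
\end{problem}

For $a<x<y<b$ we have $\tau_y>0$ almost surely under $\p_x$, and so $1-P_y1(x)=\p_x[M<y]>0$. We may therefore define, as in \eqref{fintro},
\begin{align}\label{fhat}
q(x,y)=\frac{g(x)-P_yg(x)}{\p_x[M<y]},\qquad \hat f(x)=\liminf_{y\downarrow x}q(x,y)\in[-\infty,\infty].
\end{align}
By Lemma \ref{cont}(B), $q(x,\cdot)$ is left continuous. The lower limit can thus be taken along the rationals, and $\hat f$ is Borel.

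For a regular diffusion $P_yg(x)=g(y)\psi(x)/\psi(y)$, so that
\begin{align}\label{qdiff}
q(x,y)=g(x)-\psi(x)\frac{g(y)-g(x)}{\psi(y)-\psi(x)}.
\end{align}
Thus $\hat f=g-\psi g'/\psi'$ wherever $g$ has a right derivative $g'$. At the other extreme, if $\p_x[M=x]>0$, then $\hat f(x)$ is the quotient evaluated at the first strict ladder time $\tau_{(x,b)}$, as in discrete time.

\subsection{Characterization of the Representing Function}

We begin with Problem \ref{problem}(A). The proof adapts two arguments from real analysis: semicontinuous approximation as in \cite[Theorem 7.21]{Ru}, and differentiation by means of a maximal inequality. For differentiation theorems of a related kind, see \cite{AF}.

\begin{theorem}\label{ftc}
(A) Let $a<x<z<b$, and let $f:[x,z)\to\R$ be Borel with $\E_x[f^-(M);M<z]<\infty$. If $\hat f\leq f$ on $[x,z)$, then
\begin{align}\label{ineq}
g(x)\leq P_zg(x)+\E_x[f(M);M<z].
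\end{align}
If $\hat f\geq f$ on $[x,z)$, the reverse inequality holds. In particular, if on $[y_0,b)$ the function $\hat f$ is finite and nonnegative and $\lim_{z\uparrow b}P_zg=0$, then
\begin{align}\label{linear}
P_{y_0}g(x)=\E_x\big[\hat f(M)\one_{[y_0,b)}(M)\big]\qquad\text{for all }x\in\I.
\end{align}

(B) Conversely, let $f:[x,b]\to\R$ be Borel, and assume that $\E_v|f(M)|<\infty$ and $g(v)=\E_v[f(M)]$ for all $v\in[x,b)$. Then $\lim_{y\downarrow v}q(v,y)=f(v)$ for almost every $v\in[x,b)$ with respect to the law of $M$ under $\p_x$.
\end{theorem}

\begin{proof}
For $z\in(x,b)$ let $\nu$ be the law of $M$ under $\p_x$, restricted to $[x,z)$.

(A) Let $c=\pm1$, and let $u:[x,z)\to\R$ be a $\nu$-integrable Borel function such that $\liminf_{y\downarrow v}c\,q(v,y)\leq u(v)$ for every $v\in[x,z)$. We claim that
\begin{align}\label{claim}
c\,\big(g(x)-P_zg(x)\big)\leq\int u\,d\nu.
\end{align}
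Let $\varepsilon>0$. By the Vitali--Carath\'eodory theorem \cite[Theorem 2.25]{Ru} there is a lower semicontinuous $h$, bounded from below, with $h\geq u+\varepsilon$ everywhere and $\int h\,d\nu\leq\int u\,d\nu+2\varepsilon$. Fix $v\in[x,z)$ and choose $\lambda$ with $u(v)<\lambda<h(v)$. Then $h>\lambda$ on $[v,y')$ for some $y'\in(v,z)$, and $c\,q(v,y)<\lambda$ for some rational $y\in(v,y')$. In the notation of Lemma \ref{glue},
$$
\Delta(v,y)\geq\big(\lambda-c\,q(v,y)\big)\p_v[M<y]\geq0.
$$
That lemma gives $c(g(x)-P_zg(x))\leq\int h\,d\nu$, and \eqref{claim} follows as $\varepsilon\downarrow0$.

Suppose that $\hat f\leq f$. If $\int f\,d\nu=\infty$, then \eqref{ineq} is trivial. Otherwise it is \eqref{claim} with $c=1$ and $u=f$. If $\hat f\geq f$, take $c=-1$ and $u=-(f\wedge n)$, and let $n\to\infty$. For the last assertion, take $f=\hat f$ in both inequalities and let $z\uparrow b$. This gives $g(v)=\E_v[\hat f(M);M<b]$ for $v\geq y_0$, and \eqref{linear} follows from \eqref{ladder} with $\sigma=\tau_{y_0}$.

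(B) By \eqref{ladder} we have $P_yg(v)=\E_v[f(M);M\geq y]$, and hence
\begin{align}\label{cond}
q(v,y)=\E_v[f(M)\mid M<y].
\end{align}
For a Borel function $u\geq0$ on $[x,z)$, let $u^\#(v)$ be the supremum of $\E_v[u(M)\mid M<y]$ over rational $y\in(v,z)$. Let $\lambda>0$ and let $K$ be a compact subset of $\{u^\#>\lambda\}$. The hypothesis of Lemma \ref{glue} holds with $c=0$ and $h=u-\lambda\one_K$. Indeed, for $v\in K$ it follows from the definition of $u^\#$, and for $v\notin K$ we choose $y$ with $[v,y)\cap K=\emptyset$. Thus $\lambda\nu(K)\leq\int u\,d\nu$, and by inner regularity
\begin{align}\label{max}
\nu(u^\#>\lambda)\leq\frac1\lambda\int u\,d\nu.
\end{align}
Now let $f_0$ be continuous on $[x,z]$ and put $u=|f-f_0|$. Since $\E_v[f_0(M)\mid M<y]\to f_0(v)$ as $y\downarrow v$, identity \eqref{cond} gives
$$
\limsup_{y\downarrow v}|q(v,y)-f(v)|\leq u^\#(v)+u(v).
$$
By \eqref{max} and Markov's inequality, the left side exceeds $2\lambda$ on a set of $\nu$-measure at most $2\lambda^{-1}\int u\,d\nu$. Continuous functions are dense in $L^1(\nu)$, so this set is null. As $\lambda$ and $z$ were arbitrary, the proof is complete.
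\end{proof}

Theorem \ref{ftc} says that, up to null sets, $\hat f$ is the only possible answer to Problem \ref{problem}(A) on $\I$. Part (A) does not require the limit in \eqref{fhat} to exist, nor any bound on the quotients. Finiteness everywhere cannot be weakened to finiteness almost everywhere. This fails already for a diffusion, when $g/\psi$ decreases like a Cantor function on some interval.

We now turn to Problem \ref{problem}(B). By an \emph{upper interval} we mean a nonempty subset of $\I$ of the form $[y^\ast,b)$ or $(y^\ast,b)$. We use the convention $\infty\cdot0=0$.

\begin{theorem}\label{main}
Let $X$ be a Hunt process on $\I$, and let $g\geq0$ be continuous and not identically zero, with a finite value $V$. There is a nondecreasing $f:\I\to[0,\infty)$ with $V=Uf$ if and only if there is an upper interval $\Gamma$ such that
\begin{itemize}
\item[(i)] $\hat f$ is finite, positive and nondecreasing on $\Gamma$,
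\item[(ii)] $\lim_{z\uparrow b}P_zg(x)=\hat f(b-)\,\p_x[M=b]$ for all $x\in\Gamma$,
\item[(iii)] $g\leq P_{\tau_\Gamma}g$ on $\I\setminus\Gamma$.
\end{itemize}
In that case $\tau_\Gamma$ is optimal, the lower limit in \eqref{fhat} is a limit on $\Gamma$, and
\begin{align}\label{mainrep}
V(x)=\E_x\Big[\sup_{0\leq t\leq T}\hat f(X_t)\one_\Gamma(X_t)\Big]\qquad\text{for all }x\in\I.
\end{align}
Every nondecreasing representing function agrees with $\hat f\one_\Gamma$ at its points of continuity. Moreover, (iii) follows from (i) and (ii) whenever $\hat f\leq0$ on $\I\setminus\Gamma$.
\end{theorem}

\begin{proof}
We first record an identity used in both directions. Let $F\geq0$ be nondecreasing and vanish outside an upper interval $\Gamma$, and suppose that $UF=g$ on $\Gamma$. For $y\in\Gamma$, Lemma \ref{cont} and \eqref{ladder} give
\begin{align}\label{tail}
P_yg(x)=P_yUF(x)=\E_x[F(M);M\geq y],\qquad x\in\I.
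\end{align}
If the endpoint $y^\ast$ belongs to $\Gamma$, take $y=y^\ast$. Otherwise let $y\downarrow y^\ast$, so that $\tau_y\downarrow\tau_\Gamma$, and use Lemma \ref{cont}(A). In both cases
\begin{align}\label{attain}
P_{\tau_\Gamma}g=UF\quad\text{on }\I.
\end{align}

\emph{Sufficiency.} Assume (i) and (ii), and put $F=\hat f\one_\Gamma$. For $x\in\Gamma$ and $z>x$, Theorem \ref{ftc}(A) gives
$$
g(x)=P_zg(x)+\E_x[F(M);M<z].
$$
Letting $z\uparrow b$ and using (ii), we obtain $g=UF$ on $\Gamma$. Hence \eqref{attain} holds, and $UF\leq V$. If (iii) holds as well, then $g\leq UF$ on all of $\I$, and \eqref{super} gives $V\leq UF$. This proves \eqref{mainrep} and the optimality of $\tau_\Gamma$.

Suppose instead of (iii) that $\hat f\leq0$ outside $\Gamma$. Then $\hat f\leq F$ on $\I$. For $x\notin\Gamma$ and $z\in\Gamma$, relations \eqref{ineq}, \eqref{tail} and \eqref{attain} yield
$$
g(x)\leq\E_x[F(M);M\geq z]+\E_x[F(M);M<z]=P_{\tau_\Gamma}g(x),
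$$
which is (iii).

\emph{Necessity.} Let $V=Uf$ with $f$ nondecreasing, so that $V(x)=\E_x[f(M)]$. By \eqref{ladder},
\begin{align}\label{Fdef}
F(x):=\lim_{y\downarrow x}\frac{V(x)-P_yV(x)}{\p_x[M<y]}=\lim_{y\downarrow x}\E_x[f(M)\mid M<y]
\end{align}
exists at every $x$. It equals $f(x)$ if $\p_x[M=x]>0$, and $f(x+)$ otherwise. In particular $f(x)\leq F(x)\leq f(x+)$, so $F$ is nondecreasing.

The functions $F$ and $f$ differ at only countably many points $v$, each with $\p_v[M=v]=0$. Applying \eqref{ladder} with $\sigma=\tau_v$ shows that $\p_x[M=v]=0$ for every $x$ and each such $v$. Therefore $V=UF$.

Since $V$ is not identically zero, $\Gamma=\{F>0\}$ is an upper interval. By Lemma \ref{contact}, $V=g$ on $\Gamma$. For $x\in\Gamma$ the first quotient in \eqref{Fdef} is therefore $q(x,y)$. Thus $\hat f=F$ on $\Gamma$, with a true limit, and (i) holds. Condition (ii) follows from \eqref{tail} by dominated convergence. Finally, \eqref{attain} gives $g\leq V=P_{\tau_\Gamma}g$, which is (iii).

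\emph{Remaining assertions.} The function $F$ in \eqref{Fdef} depends only on $V$, and every nondecreasing representing function has the same one-sided limits as $F$. This gives the uniqueness statement. If $\Gamma$ is any upper interval satisfying (i)--(iii), we may take $f=\hat f\one_\Gamma$ in the necessity argument. Then $\Gamma\subset\{F>0\}$, so the limit in \eqref{fhat} exists on $\Gamma$.
\end{proof}

The verification theorem of \cite{CST} requires a function whose expected supremum is already known to equal $g$ on the stopping region. In Theorem \ref{main} this identity is a conclusion, and the function is given by \eqref{fhat}. If the conditions fail, no nondecreasing function represents the value. In applications the following form is usually the convenient one.

\begin{corollary}\label{cor}
Assume that $\p_x[M=b]=0$ and $\lim_{z\uparrow b}P_zg(x)=0$ for all $x\in\I$. If $\hat f^+$ is finite and nondecreasing, then $V=U\hat f^+$, and it is optimal to stop on entering $\{\hat f>0\}$.
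\end{corollary}
\begin{proof}
The set $\Gamma=\{\hat f>0\}$ is nonempty, since otherwise \eqref{ineq} with $f=0$ would give $g=0$. Now apply Theorem \ref{main}.
\end{proof}

For a diffusion the first two hypotheses read $\psi(b-)=\infty$ and $g/\psi\to0$ at $b$. For a nondecreasing payoff the second implies the first. In view of \eqref{qdiff}, Corollary \ref{cor} therefore contains \cite[Theorem 3.7]{AM17}.

\subsection{Linear Diffusions without Monotonicity}

We next solve Problem \ref{problem}(C) for the diffusions of \cite{AM17}. In this subsection $X$ is a regular diffusion with continuous coefficients and positive volatility. It is not killed inside $\I$, and it is killed on reaching a boundary. Each boundary is unattainable (natural or entrance), exit, or killing (regular).

Let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions, and let $S'$ be the scale density. We use the following facts \cite[Section II.1]{BS}. The ratio $\varphi/\psi$ decreases from $\infty$ to $0$. The boundary $b$ is attainable if and only if $\psi(b-)<\infty$. In that case $\varphi(b-)=0$ and $-\varphi'/S'$ has a finite positive limit at $b$, while $\psi'/S'$ has a finite limit if $b$ is killing and an infinite limit if $b$ is exit.

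Put $c=\limsup_{x\uparrow b}g(x)$, which is finite when $b$ is attainable. We call $g$ \emph{admissible at $b$} if the relevant one of the following conditions holds:
\begin{align}
b\text{ unattainable:}\quad&\lim_{x\uparrow b}\frac{g(x)}{\psi(x)}=0,\label{unatt}\\
b\text{ exit:}\quad&\limsup_{x\uparrow b}\frac{g(x)-c}{\psi(b-)-\psi(x)}\geq0,\label{exit}\\
b\text{ killing:}\quad&c=0\quad\text{or}\quad\limsup_{x\uparrow b}\frac{g(x)-c}{\varphi(x)}=\sup_{x\in\I}\frac{(g(x)-c)^+}{\varphi(x)}.\label{kill}
\end{align}
Both sides of \eqref{kill} may equal $+\infty$. Admissibility at $a$ is defined symmetrically, with $\psi$ and $\varphi$ interchanged.

We use the concave majorant method of \cite{Dy,DK}. For $k\geq0$ let
$$
V_k=\sup_\tau P_\tau(g-k),\qquad \Gamma_k=\{V_k=g-k\}.
$$
Regard $G=g/\psi$, $H=1/\psi$ and $W_k=V_k/\psi$ as functions of $s=\varphi/\psi\in(0,\infty)$, so that $x\uparrow b$ corresponds to $s\downarrow0$. Exit times from intervals produce chords, and the nonnegative lines correspond to the $r$-excessive functions $\alpha\psi+\beta\varphi$ with $\alpha,\beta\geq0$. Hence $W_k$ is the least nonnegative concave majorant of $G-kH$. It is continuous, and it is affine on each component of the complement of the closed set $\Gamma_k$. The function $H$ is increasing, differentiable and strictly concave.

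Since $V$ is finite, $G$ lies below a line. So any nonnegative intercept exceeding $\limsup_{s\downarrow0}(G-kH)$, combined with a large enough slope, gives a majorant of $G-kH$. Consequently
\begin{align}\label{W0}
W_k(0+)=\Big(\limsup_{s\downarrow0}G(s)-kH(0+)\Big)^+.
\end{align}

A point belongs to $\Gamma_k$ exactly when a nonnegative line majorizes $G-kH$ and touches it there. Moreover, $V_k+k$ is continuous and nondecreasing in $k$. Thus, with $\max\emptyset=0$, the function
\begin{align}\label{gamma}
\begin{split}
\gamma(x)=\max\{k>0:\ &k+\alpha\psi+\beta\varphi\geq g\text{ on }\I,\\
&\text{with equality at }x,\text{ for some }\alpha,\beta\geq0\}
\end{split}
\end{align}
satisfies $\{\gamma\geq k\}=\Gamma_k$ for $k>0$. It is upper semicontinuous, and it is the positive part of the stopping signal of \cite{BB}. The next lemma follows the convex duality argument of \cite{BEK,EKM}.

\begin{lemma}\label{strike}
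We have $V=Uf$ for some Borel $f\geq0$ if and only if $V_k\to0$ pointwise as $k\to\infty$ and $V_k=P_{\tau_{\Gamma_k}}(g-k)$ for all $k>0$. In that case $\gamma$ is the unique upper semicontinuous representing function.
\end{lemma}
\begin{proof}See Appendix \ref{appD}.\end{proof}

\begin{theorem}\label{diff}
For the diffusions of this subsection, $V=Uf$ for some Borel $f\geq0$ if and only if $g$ is admissible at both $a$ and $b$. In that case $V=U\gamma$, and $\gamma$ is the only upper semicontinuous representing function. If $x\in\I$ is an endpoint of a component of $\{V>g\}$, then $\gamma$ is continuous at $x$ if and only if $V$ is differentiable at $x$.
\end{theorem}

\begin{proof}
We translate the two conditions of Lemma \ref{strike} into conditions on $g$.

\emph{Step 1: decay of $V_k$.} If $b$ is unattainable, then $H(0+)=0$. Since $W_k$ is nondecreasing, \eqref{W0} gives $W_k\geq\limsup_{x\uparrow b}g/\psi$ for every $k$. Hence $V_k\to0$ requires admissibility at each unattainable boundary.

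Conversely, assume this admissibility and let $\eta>0$. The payoff is bounded on compact sets and near attainable boundaries. So for large $k$ we have $g-k\leq\eta(\psi+\varphi)$, and therefore $V_k\leq\eta(\psi+\varphi)$. Thus $V_k\to0$. From now on we assume admissibility at the unattainable boundaries.

\emph{Step 2: optimality of $\tau_{\Gamma_k}$.} On each component of $\I\setminus\Gamma_k$ we have $V_k=\alpha\psi+\beta\varphi$. If both endpoints of the component lie in $\I$, this equals $P_{\tau_{\Gamma_k}}(g-k)$. On a component $(y,b)$ with $y\in\I$, equality holds if and only if $\alpha=W_k(0+)$ vanishes. A component $(a,y)$ is symmetric, and if $\Gamma_k$ is empty both coefficients must vanish. The requirement at $b$ is therefore that $W_k(0+)=0$ or that $\Gamma_k$ accumulates at $b$.

By \eqref{W0} this is automatic when $b$ is unattainable. When $b$ is attainable, $W_k(0+)=(c-k)^+H_0$ with $H_0=H(0+)>0$. The requirement then becomes
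\begin{align}\label{acc}
\Gamma_k\text{ accumulates at }b\text{ for every }k\in(0,c).
\end{align}
It remains to show that \eqref{acc} is equivalent to admissibility at an attainable $b$. Both hold if $c=0$, so let $c>0$.

\emph{Step 3: attainable boundaries.} For $k\in(0,c)$ write $\varepsilon=c-k$ and
$$
R=\frac{G-cH}{s}=\frac{g-c}{\varphi},\qquad N=\frac{H-H_0}{s}=\frac{1-\psi/\psi(b-)}{\varphi},\qquad Q=\frac{W_k-\varepsilon H_0}{s}.
$$
The function $N$ is positive and strictly decreasing in $s$. By l'H\^opital's rule, $N(0+)$ is finite if $b$ is killing and infinite if $b$ is exit. The function $Q$ is nonnegative and nonincreasing, because $W_k(0+)=\varepsilon H_0$. Also $Q\geq R+\varepsilon N$, with equality exactly on $\Gamma_k$.

Assume \eqref{acc}. Along the points of $\Gamma_k$ we have $R/N\geq-\varepsilon$. Since $\varepsilon\in(0,c)$ is arbitrary, \eqref{exit} follows. The monotonicity of $Q$ also gives
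$$
\limsup_{s\downarrow0}(R+\varepsilon N)=Q(0+)=\sup_{s>0}(R+\varepsilon N)^+.
$$
If $b$ is killing, then $N$ is bounded, and letting $\varepsilon\downarrow0$ yields \eqref{kill}.

Conversely, let $g$ be admissible at $b$, and suppose that \eqref{acc} fails for some $k$. Then $W_k$ is affine near $0$, so $Q$ equals a finite constant $\lambda$ there, and
$$
\limsup_{s\downarrow0}(R+\varepsilon N)\leq\lambda.
$$
If $b$ is exit, the left side is infinite by \eqref{exit}, a contradiction. If $b$ is killing, the left side equals $\lambda_0+\varepsilon N(0+)$ by \eqref{kill}, where $\lambda_0=\sup R^+$. In particular $\lambda_0$ is finite. Now $\lambda_0s+\varepsilon H(s)$ is a nonnegative concave majorant of $G-kH$, and so it majorizes $W_k$. For small $s$ this gives
$$
\lambda\leq\lambda_0+\varepsilon N(s)<\lambda_0+\varepsilon N(0+)\leq\lambda,
$$
again a contradiction. The boundary $a$ is symmetric, and Lemma \ref{strike} now gives the first two assertions.

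\emph{Step 4: smooth fit.} The function $\gamma$ is nonnegative, upper semicontinuous and zero on $\{V>g\}$. It is therefore continuous at $x$ if and only if $\gamma(x)=0$. The majorants in \eqref{gamma} also majorize $V$, and $V(x)=g(x)$. Hence $\gamma(x)>0$ if and only if, for some $k>0$, a nonnegative line majorizes $W_0-kH$ and touches it at $s_0=s(x)$.

On one side of $s_0$ the function $W_0$ is affine, so $W_0-kH$ is strictly convex there. If $W_0$ is differentiable at $s_0$, then $W_0-kH$ rises above its tangent on that side, and no such line exists.

If instead $W_0$ has a kink at $s_0$, there are $\delta>0$ and a line $\ell$ with $\ell(s_0)=W_0(s_0)$ and $\ell(s)\geq W_0(s)+\delta|s-s_0|$ for all $s>0$. Its slope and intercept are positive. The tangent $\ell_H$ of $H$ at $s_0$ satisfies $\ell_H(s)-H(s)\leq|s-s_0|H(s_0)/s_0$, since $H$ is positive, increasing and concave. For small $k>0$ the line $\ell-k\ell_H$ is then nonnegative, majorizes $W_0-kH$, and touches it at $s_0$.
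\end{proof}

Theorem \ref{diff} places no restriction on the number of stopping boundaries. It also extends the link between continuity of the representing function and smooth fit, found in \cite{AM15,AM17}, to every endpoint of a continuation interval. The general representations of \cite{EKM,FK2} allow a terminal value to be included in the supremum. Conditions \eqref{exit} and \eqref{kill} say, in terms of the payoff, exactly when no such term is needed.

\section{Illustrations and Extensions}

The first two examples involve upward jumps. The last two concern diffusions for which the monotone representation can fail.

\subsection{L\'evy Processes with State Dependent Discounting}

Let $Y$ be any real L\'evy process and let $\varrho:\R\to[0,\infty)$ be nondecreasing. Let $X$ be $Y$ killed at the rate $\varrho(Y_t)$. Then $X$ is a Hunt process, and \eqref{prob} is the problem of stopping $Y$ under the discount rate $r+\varrho(Y_t)$.

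\begin{proposition}
Let the continuous payoff $g$ be nondecreasing and log-concave, with a finite value. Then $V$ has a nondecreasing representing function if and only if $P_zg(x)\to0$ as $z\to\infty$ for all $x$. In that case $V=U\hat f^+$.
\end{proposition}
\begin{proof}
Here $M<\infty$ almost surely, so necessity follows from \eqref{tail}. For sufficiency, let $Y$ start from zero, let $\tau$ be its first entry time of $[\delta,\infty)$ with $\delta>0$, and put
$$
D_x=\exp\Big(-r\tau-\int_0^\tau\varrho(x+Y_t)\,dt\Big)\one_{\{\tau<\infty\}}.
$$
If $g(x)>0$, then
$$
\frac{q(x,x+\delta)}{g(x)}=1-\frac{\E\left[D_x\left(g(x+Y_\tau)/g(x)-1\right)\right]}{1-\E[D_x]}.
$$
Both $D_x$ and $g(x+Y_\tau)/g(x)-1$ are nonnegative and nonincreasing in $x$. Hence $\hat f/g$ is nondecreasing and at most one on $\{g>0\}$. Where $g$ vanishes we have $\hat f\leq0$. Thus $\hat f^+$ is finite and nondecreasing, and Corollary \ref{cor} applies.
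\end{proof}

For constant discounting, the optimality of threshold rules under log-concavity is known \cite{CI,LY}. The proposition produces, on the stopping region, the monotone averaging function which \cite[Theorem 2.1]{LZ} assumes, with no restriction on the jumps. Its limit condition holds, for instance, for every bounded payoff.

\subsection{Capped Call Option}

Let $X$ be any real L\'evy process and let $g(x)=\min((x-K)^+,C)$ with $C>0$. Put $L=K+C$. By the Wiener--Hopf factorization \cite[Chapter 6]{Ky} there are $d\geq0$ and a L\'evy measure $\Lambda$ of a subordinator such that
$$
\kappa(\lambda):=\frac1{\E_0[e^{-\lambda M}]}=1+d\lambda+\int_{(0,\infty)}(1-e^{-\lambda v})\Lambda(dv).
$$
Define the nondecreasing right continuous function
$$
f(x)=\begin{cases}
x-K-d-\int_0^{L-x}\Lambda((v,\infty))\,dv,&x<L,\\
C,&x\geq L.
\end{cases}
$$
The Laplace transform of $t\mapsto C-f(L-t)$ on $(0,\infty)$ is $\kappa(\lambda)/\lambda^2$. Hence the monotone function $t\mapsto C-\E_{L-t}[f(M)]$ has transform $1/\lambda^2$, and so equals $t$. It follows that $\E_x[f(M)]=\min(x-K,C)$ for all $x$.

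On $\Gamma=\{f>0\}\subset(K,\infty)$ this expectation equals $g$, and \eqref{cond} gives $\hat f=f$ there. Condition (ii) holds because $g$ is bounded, and (iii) follows from $g\leq Uf^+$ and \eqref{attain}. Thus $V=Uf^+$. The threshold $y^\ast$ equals the cap level $L$ exactly when $d\geq C$. The discontinuity at the cap, observed for diffusions in \cite[Section 4.4]{AM17}, occurs exactly when $d>0$.

\subsection{Optimal Entry}

Let $X$ be a diffusion as in Theorem \ref{diff} and let $g=(R_r\pi)^+$, where $R_r$ is the resolvent, $\pi$ is continuous and $R_r|\pi|<\infty$. It was shown in \cite[Section 4.3]{AM17} that $\hat f$ can fail to be monotone even though a threshold rule is optimal. For $z>x$ we have
$$
\psi(x)\frac{g(z)}{\psi(z)}\leq\E_x\int_{\tau_z}^\infty e^{-rt}|\pi(X_t)|\,dt,
$$
and the right side tends to zero as $z\uparrow b$. Thus \eqref{unatt} holds if $b$ is unattainable, and $c=0$ otherwise. The same argument applies at $a$. The value of the entry problem is therefore always the expected supremum of the function \eqref{gamma}, as the results of \cite{FK1} on potentials would suggest. Only monotonicity can be lost.

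\subsection{Brownian Motion with a Killing Boundary}

Let $X$ be Brownian motion on $(-\infty,0)$ killed at zero, and let $r=1/2$. Then $\psi(x)=e^x$ and $\varphi(x)=-\sinh x$.

For $g(x)=(x+2)^+$ we have $\hat f^+(x)=(x+1)^+$, which is nondecreasing. However, $(g-c)/\varphi\to-1$ at zero, so by \eqref{kill} the value is not the expected supremum of any function. Here condition (ii) of Theorem \ref{main} reads $g(0-)=\hat f(0-)$, and it fails. That condition therefore cannot be omitted. In particular, \cite[Theorem 3.9]{AM17} should be read together with the limit condition of \cite[Theorem 3.7]{AM17}, on which its proof relies.

The payoff $g=1$ is represented by $f=1$. Now take a bounded continuous payoff which equals one near zero and exceeds one somewhere. In \eqref{kill} the upper limit is zero and the supremum is positive, so no representation exists. An arbitrarily small change in the payoff, arbitrarily far from a killing boundary, can thus destroy the representation.

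\section{Conclusions}

For Hunt processes on an open interval and nonnegative continuous payoffs with a finite value, we characterized the stopping problems whose value is the expected supremum of a nondecreasing function. That function is the derivative \eqref{fhat}, and it is as explicit as the upward first passage laws of the process. For linear diffusions we also characterized the problems which admit any representing function.

Two questions are left open. We have no counterpart of the explicit formula \eqref{gamma} for nonmonotone representing functions when the process jumps in both directions. We have also not treated discontinuous payoffs, for which the convergence in Lemma \ref{cont}(A) is no longer automatic.

\appendix

\section{Proof of Lemma \ref{cont}}\label{appA}
\begin{proof}
(A) On $\{\sigma_n<\tau_z\}$ we have $X_{\sigma_n}\in[x,z)$. The discounted payoffs at the times $\sigma_n$ are therefore dominated by
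$$
\max_{[x,z]}g+e^{-r\tau_z}g(X_{\tau_z})\one_{\{\tau_z<\infty\}},
$$
which is integrable because $V(x)<\infty$. It suffices to prove almost sure convergence. For a decreasing sequence this follows from right continuity of the paths and continuity of $g$.

Let the sequence increase. On the event that $\sigma_n=\sigma$ for some $n$ there is nothing to prove. Elsewhere $\sigma_n<\sigma\leq\tau_z$ for all $n$, so $X_{\sigma_n}$ is a nondecreasing sequence in $[x,z)$. If $\sigma=\infty$, the discounted payoffs tend to zero, and $\zeta\leq\sigma_n$ for large $n$. If $\sigma<\infty$, quasi-left continuity gives $X_\sigma=\lim X_{\sigma_n}\in[x,z]$. Then $\sigma<\xi$, the discounted payoffs converge, and $X_\sigma\geq X_t$ for $t\leq\sigma$. Moreover $\sigma\neq T$ almost surely, since $T$ is independent of $X$ and has no atoms. Hence $\sigma\neq\zeta$, and the indicators converge.

(B) Let $y_n\uparrow y$ with $y_n<y$. By (A), $\sigma=\lim\tau_{y_n}\leq\tau_y$ is a ladder time. On $\{\sigma<\infty\}$ we have $X_\sigma\geq y_n$ for all $n$, so $\sigma=\tau_y$ almost surely. If $M\geq y$, then $\tau_{y_n}<\zeta$ for all $n$, and (A) gives $\tau_y<\zeta$ almost surely. The opposite inclusion is clear. Left continuity also follows from (A). Finally, $\tau_y$ is almost surely the limit of the entry times of the open sets $(y_n,b)$, which gives Borel measurability in $x$.

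(C) We have $\bar f=f(M)$ if the supremum $M$ is attained, and $\bar f=f(M-)$ otherwise. By (B), for each fixed $y\in\I$ the supremum is almost surely attained on $\{M=y\}$. Since $f$ has countably many jumps, $\bar f=f(M)$ almost surely.
\end{proof}

\section{Proof of Lemma \ref{glue}}\label{appB}
\begin{proof}
We work under $\p_x$. We may assume that $\E_x[h(M);M<z]<\infty$, as otherwise the claim is trivial. For a ladder time $\sigma\leq\tau_z$ we have $\{\zeta\leq\sigma\}\subset\{M<z\}$ almost surely, so
$$
\Phi(\sigma)=\E_x[h(M);\zeta\leq\sigma]-c\,\big(g(x)-P_\sigma g(x)\big)
$$
is finite. Clearly $\Phi(0)=0$ and $\Phi(\tau_z)=\Delta(x,z)$. Let $\mathcal S$ be the set of ladder times $\sigma\leq\tau_z$ with $\Phi(\sigma)\geq0$. By Lemma \ref{cont}(A), $\mathcal S$ is closed under limits of increasing sequences.

We first find a maximal element of $\mathcal S$. Put $\sigma_1=0$. Given $\sigma_n$, choose $\sigma_{n+1}\in\mathcal S$ with $\sigma_{n+1}\geq\sigma_n$ and
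$$
\E_x[e^{-\sigma_{n+1}}]\leq\inf\{\E_x[e^{-\sigma'}]:\sigma'\in\mathcal S,\ \sigma'\geq\sigma_n\}+\frac1n.
$$
Then $\sigma=\lim\sigma_n$ belongs to $\mathcal S$. Any $\sigma'\in\mathcal S$ with $\sigma'\geq\sigma$ satisfies $\E_x[e^{-\sigma'}]\geq\E_x[e^{-\sigma}]$, and hence equals $\sigma$ almost surely.

Suppose that $\p_x[\sigma<\tau_z]>0$. On this event $X_\sigma\in[x,z)$. By hypothesis the Borel sets
$$
B_y=\{v\in[x,y):\Delta(v,y)\geq0\},\qquad y\in(x,z)\text{ rational},
$$
cover $[x,z)$. So for some such $y$ the event $A=\{\sigma<\tau_z,\ X_\sigma\in B_y\}\in\mathcal F_\sigma$ has positive probability. Since $\sigma$ is a ladder time, on $A$ the process has stayed below $y$ up to time $\sigma$. Thus on $A$ we have $\tau_y>\sigma$, and $\tau_y$ is the first entry time of $[y,b)$ after $\sigma$.

Let $\sigma'=\tau_y$ on $A$ and $\sigma'=\sigma$ elsewhere. This is a ladder time bounded by $\tau_z$. The strong Markov property and \eqref{ladder} give
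$$
\Phi(\sigma')-\Phi(\sigma)=\E_x\left[e^{-r\sigma}\Delta(X_\sigma,y);A\right]\geq0.
$$
Hence $\sigma'\in\mathcal S$, which contradicts maximality. Therefore $\sigma=\tau_z$ almost surely, and $\Delta(x,z)=\Phi(\sigma)\geq0$.
\end{proof}

\section{Proof of Lemma \ref{contact}}\label{appC}
\begin{proof}
Let $f(x)>0$. For any stopping time $\tau$, the inequality $g\leq V$ and \eqref{super} give
$$
V(x)-P_\tau g(x)\geq\E_x[\bar f;\zeta\leq\tau]\geq f(x)\,\E_x[1-e^{-r\tau}].
$$
Hence any sequence of stopping times $\sigma_n$ with $P_{\sigma_n}g(x)\to V(x)$ tends to zero in probability. For $k>0$ put $u_k=U((f-k)^+)$. Then $(g-k)^+\leq u_k$, and by \eqref{super}
$$
P_{\sigma_n}g(x)\leq P_{\sigma_n}(g\wedge k)(x)+u_k(x).
$$
Bounded convergence yields $V(x)\leq g(x)+u_k(x)$. Since $\bar f$ is integrable, $u_k(x)\to0$ as $k\to\infty$. Thus $V(x)=g(x)$.
\end{proof}

\section{Proof of Lemma \ref{strike}}\label{appD}
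\begin{proof}
Let $V=Uf$ and $k>0$. Put $u_k=U((f-k)^+)$ and $A=\{f>k\}$. Since $u_k\geq V-k\geq g-k$, relation \eqref{super} gives $u_k\geq V_k$. We have $\{\bar f>k\}=\{\tau_A<\zeta\}$, and on this event $\bar f$ is the supremum after $\tau_A$. Hence $u_k=P_{\tau_A}(V-k)$. By Lemma \ref{contact} and continuity, $V=g$ on the closure of $A$. Therefore $u_k=P_{\tau_A}(g-k)\leq V_k$. We conclude that $V_k=u_k$, which tends to zero as $k\to\infty$.

If $f(x)\geq k$, then $V_k(x)=V(x)-k=g(x)-k$. Thus $\{f\geq k\}\subset\Gamma_k$ and $\tau_{\Gamma_k}\leq\tau_A$. The equality in \eqref{super} shows that $P_\tau u_k$ is nonincreasing in $\tau$, so
$$
V_k=P_{\tau_A}(g-k)\leq P_{\tau_A}V_k\leq P_{\tau_{\Gamma_k}}V_k=P_{\tau_{\Gamma_k}}(g-k)\leq V_k.
$$
This proves necessity. If $f$ is upper semicontinuous and $f(x)<k$, then $\p_x[\bar f<k]>0$, because $T$ can be arbitrarily small. Then $V_k(x)>V(x)-k\geq g(x)-k$. So in this case $\{f\geq k\}=\Gamma_k$ for all $k>0$, and $f=\gamma$.

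Conversely, assume the two conditions and fix $x$. The function $k\mapsto V_k(x)$ is convex and Lipschitz on $[0,\infty)$. By the optimality of $\tau_{\Gamma_k}$, it has the subgradient $-\p_x[\tau_{\Gamma_k}<\zeta]$ at each $k>0$. Since
$$
\{\bar\gamma>k\}\subset\{\tau_{\Gamma_k}<\zeta\}\subset\{\bar\gamma\geq k\}
$$
and $V_k(x)\to0$, we obtain
$$
V(x)=\int_0^\infty\p_x[\tau_{\Gamma_k}<\zeta]\,dk=\E_x[\bar\gamma]=U\gamma(x).
$$
This proves sufficiency.
\end{proof}

\end{document}
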